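\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\TN}{\mathrm{TN}}
\newcommand{\Sk}{\mathrm{Sk}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\title{A Trace-Norm Regularized Optimal Transport model with applications to the estimation of Wasserstein distances}
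\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropic Optimal Transport (OT) can be made homogeneous in the input measures, and it can be debiased. The resulting Sinkhorn divergence is still not jointly convex, and its error can be of order $\epsilon$ even when the optimal map is affine. We show that both defects disappear when, in the dual problem, the integral of the Gibbs kernel is replaced by its trace norm. The new cost is homogeneous, jointly convex and positive definite without debiasing, and it is computed by a matrix scaling algorithm. Our main result is that, for the quadratic cost, its bias is controlled by the square of the non-linearity of the Brenier map, whatever the measures. The bias vanishes at every $\epsilon$ for affine maps, and is $O(\epsilon^2)$ for bi-Lipschitz maps with Lipschitz derivative. The cost also has parametric sample complexity. For such maps and $d\ge5$, it estimates $W_2^2$ at rate $n^{-4/(d+4)}$ without any density assumption. On the same class, we prove that no choice of $\epsilon$ brings the Sinkhorn divergence below order $n^{-2/d}/\log n$.
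\end{abstract}

\section{Introduction}

By Kantorovich duality, the optimal transport cost $\OT(\alpha,\beta)$ is a supremum of linear functions of $(\alpha,\beta)$. It is therefore homogeneous, so that the unit of mass plays no role, and jointly convex. Together, these properties allow one to cut a transport problem into pieces and to add up the costs of the pieces.

Entropic regularization \cite{cuturi} brings a simple algorithm, differentiability and a parametric sample complexity \cite{genevay}, but it damages this structure. The regularized cost does not vanish on the diagonal, which is corrected by passing to the Sinkhorn divergence \cite{feydy,sejourne}. With relaxed marginals, even that divergence may fail to be homogeneous. Lacombe \cite{lacombe} restored homogeneity with the HUROT model, which divides the Gibbs integral by the geometric mean of the two masses. He pointed out that convexity is then no longer guaranteed, and asked for a convex reformulation. Joint convexity already fails for the balanced Sinkhorn divergence \cite[\S 7.2]{lavenant}.

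Accuracy is a second concern. The Sinkhorn divergence approximates $W_2^2$ up to $O(\epsilon^2)$ when the measures, and the geodesic between them, have finite Fisher information \cite[Thm.~1]{chizat}. This excludes discrete measures, measures on submanifolds, and densities with jumps.

We start from the following reading of the normalization in \cite{lacombe}. View the Gibbs kernel $M=e^{(f\oplus g-c)/\epsilon}$ as an operator from $L^2(\beta)$ to $L^2(\alpha)$. Then the HUROT term is
\begin{equation}\label{eq:coefficient}
\frac{\ip{M,\alpha\otimes\beta}}{\sqrt{m(\alpha)m(\beta)}}=\frac{\ip{\mathbf 1,M\mathbf 1}_{L^2(\alpha)}}{\|\mathbf 1\|_{L^2(\alpha)}\|\mathbf 1\|_{L^2(\beta)}},
\end{equation}
a single coefficient of this operator. We replace it by the sum of all the singular values. This one change restores convexity and removes the need for debiasing. More importantly, it gives a bias bound that does not depend on the regularity of the measures.

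The trace norm of an unscaled Gram matrix is a quantum fidelity. It underlies the kernel Bures distance \cite{zhang}, one of several divergences between kernel covariance operators \cite{bach,castellanos}. These divergences do not approximate $\OT$; here the link with transport comes from optimizing over the potentials. Our model can also be seen as a multiplicative certificate for the Kantorovich constraint, where \cite{vacher} uses an additive sum-of-squares certificate.

\subsection*{Outline and Contributions}

\begin{itemize}
\item Section \ref{sec:background} recalls the entropic models and two classical norms on kernels.
\item Section \ref{sec:limits} gives two obstructions. A homogeneous and jointly convex model that is exact on Dirac masses must lie \emph{below} $\OT$. Moreover, the Sinkhorn divergence cannot estimate $W_2^2$ uniformly faster than $n^{-2/d}/\log n$, even when the optimal map is a dilation.
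\item Section \ref{sec:model} introduces the trace-norm cost $\TN_\epsilon$. It is homogeneous and jointly convex, characterizes weak convergence, and tends to $\OT$. A scaling algorithm computes it at rate $O(1/t)$. Unbalanced versions follow.
\item Section \ref{sec:bias} contains the main result, Theorem \ref{thm:bias}. If $\beta=\nabla u_\#\alpha$, where $\nabla^2u$ is well conditioned and $s$-H\"older with constant $L$, then for \emph{every} probability measure $\alpha$ and every $\epsilon>0$,
\[
0\le W_2^2(\alpha,\beta)-\TN_\epsilon(\alpha,\beta)\le CL^2\epsilon^{1+s}.
\]
\item Section \ref{sec:stat} proves a parametric sample complexity for $\TN_\epsilon$. Joint convexity then lets us localize this bound, which yields the rate $n^{-2(1+s)/(d+4s)}$ for estimating $W_2^2$ when $d\ge5$.
\end{itemize}

\section{Background}\label{sec:background}

\subsection{Preliminary definitions and notation}

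Let $\Omega\subset\R^d$ be compact. Measures are finite, non-negative and supported on $\Omega$. We write $m(\alpha)$ for the mass of $\alpha$ and $\ip{f,\alpha}=\int f\dd\alpha$. The empirical measure of $n$ independent samples from a probability measure $\alpha$ is $\hat\alpha_n$. Samples from $\alpha$ and from $\beta$ are always independent.

The cost $c\ge0$ is symmetric, Lipschitz and zero on the diagonal. As in \cite{lacombe}, we assume that each kernel $K_\epsilon=e^{-c/\epsilon}$ satisfies $\iint K_\epsilon\dd\sigma\dd\sigma>0$ for all signed measures $\sigma\ne0$. Thus
\[
K_\epsilon(x,y)=\ip{k_x,k_y}
\]
for a continuous family of unit vectors $k_x$ in a separable real Hilbert space $\HH$. The notation $A\succ0$ means that $A$ is a bounded positive self-adjoint operator with bounded inverse. For $f,g\in\mathcal C(\Omega)$ we set
\[
M_{f,g}(x,y)=e^{(f(x)+g(y)-c(x,y))/\epsilon}.
\]

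\subsection{Optimal Transport and its entropic regularization}

For measures of equal mass, Kantorovich duality can be written as
\begin{equation}\label{eq:kanto}
\OT(\alpha,\beta)=\max\{\ip{f,\alpha}+\ip{g,\beta}:\ \|M_{f,g}\|_\infty\le1\}.
\end{equation}
Maximizers can be chosen bounded and Lipschitz, with constants depending only on $c$. For $c=|x-y|^2$ we have $\OT=W_2^2$. When both masses equal $m>0$, the balanced HUROT cost of \cite{lacombe} is
\begin{equation}\label{eq:hurot}
\OT^{[H]}_\epsilon(\alpha,\beta)=\sup_{f,g}\ \ip{f,\alpha}+\ip{g,\beta}-\epsilon\Big(\frac{\ip{M_{f,g},\alpha\otimes\beta}}{m}-m\Big).
\end{equation}
For $m=1$ this is the entropic cost $\OT_\epsilon=\min_\pi\ip{c,\pi}+\epsilon\KL(\pi|\alpha\otimes\beta)$, where $\pi$ ranges over the couplings of $\alpha$ and $\beta$. Its optimal potentials have oscillation at most $\|c\|_\infty$. The Sinkhorn divergence is
\[
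\Sk_\epsilon(\alpha,\beta)=\OT_\epsilon(\alpha,\beta)-\tfrac12\OT_\epsilon(\alpha,\alpha)-\tfrac12\OT_\epsilon(\beta,\beta).
\]

\subsection{Trace norm and Schur multipliers}

We denote by $\|T\|_1$ the trace norm of an operator $T$, that is, the sum of its singular values. For a kernel $M$, let $\|M\|_{\alpha,\beta}$ be the trace norm of the operator $h\mapsto\int M(\cdot,y)h(y)\dd\beta(y)$ from $L^2(\beta)$ to $L^2(\alpha)$.

The \emph{Schur multiplier norm} of $M$ (see \cite[Ch.~5]{pisier}) is, in its factorization form,
\[
\gamma(M)=\inf\Big\{\sup_x\|\xi_x\|\,\sup_y\|\eta_y\|:\ M(x,y)=\ip{\xi_x,\eta_y}\Big\}.
\]
We require $\xi$ and $\eta$ to be Borel maps into a separable Hilbert space. The Cauchy--Schwarz inequality, direct sums and tensor products give, for pointwise operations,
\begin{equation}\label{eq:gamma}
\|M\|_\infty\le\gamma(M),\qquad\gamma(M+M')\le\gamma(M)+\gamma(M'),\qquad\gamma(MM')\le\gamma(M)\gamma(M').
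\end{equation}

We shall use Alberti's formula \cite{alberti,bhatia}: for positive semidefinite matrices $P$ and $Q$,
\begin{equation}\label{eq:alberti}
\tr(P^{1/2}QP^{1/2})^{1/2}=\inf_{A\succ0}\tfrac12\big(\tr AP+\tr A^{-1}Q\big).
\end{equation}

\begin{lemma}\label{lem:alberti}
If $M(x,y)=\ip{\xi_x,\eta_y}$ with $\xi,\eta$ bounded and Borel, then
\[
\|M\|_{\alpha,\beta}=\inf_{A\succ0}\frac12\Big(\int\ip{\xi_x,A\xi_x}\dd\alpha+\int\ip{\eta_y,A^{-1}\eta_y}\dd\beta\Big).
\]
In particular, $\|M\|_{\alpha,\beta}\le\gamma(M)\sqrt{m(\alpha)m(\beta)}$.
\end{lemma}

\begin{proof}
The operator is $X^*Y$, where $Xh=\int h\xi\dd\alpha$ and $Yh=\int h\eta\dd\beta$ are Hilbert--Schmidt. Writing it as $(A^{1/2}X)^*(A^{-1/2}Y)$ gives ``$\le$''. Conversely, let $\Pi$ be a finite-rank orthogonal projection. Take $A$ equal to the identity on $\ker\Pi$, and optimize on the range of $\Pi$ using \eqref{eq:alberti}. The infimum is then at most
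\[
\|X^*\Pi Y\|_1+\tfrac12\|(1-\Pi)X\|_{\mathrm{HS}}^2+\tfrac12\|(1-\Pi)Y\|_{\mathrm{HS}}^2,
\]
which tends to $\|X^*Y\|_1$ as $\Pi$ increases to the identity. The last claim follows by taking $A$ scalar.
\end{proof}

\section{Convexity and bias in the entropic models}\label{sec:limits}

\subsection{Convex models lie below Optimal Transport}

The following observation is the easy half of the description of $\OT$ as a convex envelope \cite{savare}.

\begin{proposition}\label{prop:below}
Let $F$ be a homogeneous, jointly convex and weakly lower semicontinuous function on pairs of measures of equal mass. If $F(\delta_x,\delta_y)\le c(x,y)$ for all $x,y$, then $F\le\OT$.
\end{proposition}

\begin{proof}
The function $F$ is subadditive. Hence $F(\pi_1,\pi_2)\le\ip{c,\pi}$ for every finitely supported plan $\pi$ with marginals $\pi_1,\pi_2$. Lower semicontinuity extends this to all plans.
\end{proof}

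The HUROT cost equals $c$ on Dirac masses, dominates $\OT$, and differs from it unless $\Omega$ is a point. So it is not jointly convex, and its closed convex envelope is the unregularized cost. To obtain a convex model, we must shrink the feasible set in \eqref{eq:kanto} rather than add a penalty to the primal problem.

\subsection{The bias of the Sinkhorn divergence on dilations}

\begin{proposition}\label{prop:sinkhorn}
Let $c=|x-y|^2$. There is $c_d>0$ such that the following holds for all large $n$ and all $\epsilon>0$. There are probability measures $\alpha,\beta$ on $[0,1]^d$, with $\beta$ the image of $\alpha$ by a dilation of ratio $1$ or $2$, such that
\[
\E\big|\Sk_\epsilon(\hat\alpha_n,\hat\beta_n)-W_2^2(\alpha,\beta)\big|\ge c_d\,\frac{n^{-2/d}}{\log n}.
\]
\end{proposition}

\begin{proof}
First let $\alpha=\beta$ be uniform. Any $n$ balls of radius $\frac14n^{-1/d}$ cover at most half of the cube, so $\E W_2^2(\hat\alpha_n,\hat\beta_n)\ge n^{-2/d}/32$. The diagonal plan gives $\OT_\epsilon(\hat\alpha_n,\hat\alpha_n)\le\epsilon\log n$, and likewise for $\hat\beta_n$. Therefore
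\[
\E\,\Sk_\epsilon(\hat\alpha_n,\hat\beta_n)\ge n^{-2/d}/32-\epsilon\log n.
\]
This proves the claim when $\epsilon\le n^{-2/d}/(64\log n)$.

For larger $\epsilon$, let $\mu_r=\frac12(\delta_{o-re_1}+\delta_{o+re_1})$, where $o$ is the center of the cube. By symmetry, constant potentials are optimal between two such measures. This gives
\[
\OT_\epsilon(\mu_r,\mu_{r'})=r^2+r'^2-\epsilon\log\cosh(2rr'/\epsilon).
\]
Since $0\le\log\cosh t\le t^2/2$, we obtain $\Sk_\epsilon(\mu_r,\mu_{2r})\le17r^4/\epsilon$, whereas $W_2^2(\mu_r,\mu_{2r})=r^2$. With $r^2=\min(\epsilon,1)/100$, the bias is at least $0.83\,r^2$.

Sampling changes the weights by $O(n^{-1/2})$ in expectation, and all potentials have oscillation at most $16r^2$ on the four points. It thus changes $\Sk_\epsilon$ by $O(r^2n^{-1/2})$. For large $n$, the error is at least $r^2/2$.
\end{proof}

\section{A Trace-Norm model of Regularized Optimal Transport}\label{sec:model}

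\subsection{Definition and first properties}

\begin{definition}
For $\epsilon>0$ and measures $\alpha,\beta$ of common mass $m$, the \emph{trace-norm regularized cost} is
\begin{equation}\label{eq:def}
\TN_\epsilon(\alpha,\beta)=\sup_{f,g\in\mathcal C(\Omega)}\ \ip{f,\alpha}+\ip{g,\beta}-\epsilon\big(\|M_{f,g}\|_{\alpha,\beta}-m\big).
\end{equation}
\end{definition}

Two facts can be read from the definition. The cost only involves the values of $c$ on $\operatorname{supp}\alpha\times\operatorname{supp}\beta$. Also, adding $a(x)+b(y)$ to these values adds $\ip{a,\alpha}+\ip{b,\beta}$ to the supremum.

Call $(f,g)$ \emph{admissible} if $\gamma(M_{f,g})\le1$. For $A\succ0$ acting on $\HH$, put
\[
f_A(x)=-\tfrac\epsilon2\log\ip{k_x,Ak_x},\qquad g_A=f_{A^{-1}},\qquad\JJ(A)=\ip{f_A,\alpha}+\ip{g_A,\beta}.
\]

\begin{proposition}[Equivalent formulations]\label{prop:dual}
We have
\begin{equation}\label{eq:dual}
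\TN_\epsilon(\alpha,\beta)=\sup\{\ip{f,\alpha}+\ip{g,\beta}:\ \gamma(M_{f,g})\le1\}=\sup_{A\succ0}\JJ(A).
\end{equation}
\end{proposition}

So $\TN_\epsilon$ is the Kantorovich problem \eqref{eq:kanto} with the uniform norm replaced by the Schur multiplier norm.

\begin{proof}
Lemma \ref{lem:alberti} shows that the first quantity dominates the second. The second dominates the third, because $M_{f_A,g_A}(x,y)$ is the cosine of the angle between $A^{1/2}k_x$ and $A^{-1/2}k_y$.

Now fix any $f,g$, and let $\xi_x=e^{f(x)/\epsilon}k_x$ and $\eta_y=e^{g(y)/\epsilon}k_y$. Applying $t\le\frac\epsilon2(e^{2t/\epsilon}-1)$ to $f-f_A$ and $g-g_A$ gives
\[
\ip{f,\alpha}+\ip{g,\beta}\le\JJ(A)+\frac\epsilon2\Big(\int\ip{\xi_x,A\xi_x}\dd\alpha+\int\ip{\eta_y,A^{-1}\eta_y}\dd\beta-2m\Big).
\]
Bound $\JJ(A)$ by $\sup\JJ$, and then minimize over $A$ using Lemma \ref{lem:alberti}. This yields $\TN_\epsilon\le\sup\JJ$.
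\end{proof}

The potentials $f_A$ are not uniformly bounded, but they can be truncated at a small cost. Multiplying $A$ by a scalar does not change $\JJ(A)$, so we may assume $\max f_A=\max g_A$. We then say that $A$ is \emph{normalized}.

\begin{lemma}\label{lem:trunc}
Let $A$ be normalized, let $j\ge0$, and set
\[
\lambda_j=4^{-j}e^{-\|c\|_\infty/\epsilon},\qquad A_j=(A+\lambda_j)(1+\lambda_jA)^{-1}.
\]
Then $\lambda_j\le A_j\le\lambda_j^{-1}$, and
\[
f_{A_j}\ge f_A-\tfrac\epsilon24^{-j},\qquad\|f_{A_{j+1}}-f_{A_j}\|_\infty\le\epsilon,\qquad\|f_{A_0}\|_\infty\le\tfrac12\|c\|_\infty.
\]
The same bounds hold for the potentials $g$.
\end{lemma}

\begin{proof}
Admissibility implies $f_A\oplus g_A\le c$. Hence $f_A\le\|c\|_\infty/2$, that is, $\ip{k_x,Ak_x}\ge\lambda_0$. Since $A_j\le A+\lambda_j$, we get $\ip{k_x,A_jk_x}\le(1+4^{-j})\ip{k_x,Ak_x}$, which gives the first bound. Functional calculus shows that $\lambda_j\le A_j\le\lambda_j^{-1}$ and $A_j/4\le A_{j+1}\le4A_j$, which give the other two. Finally, $(A_j)^{-1}=(A^{-1})_j$.
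\end{proof}

\begin{theorem}[Properties of the trace-norm cost]\label{thm:properties}
On pairs of measures of equal mass:
\begin{enumerate}
\item $\TN_\epsilon$ is symmetric, homogeneous, jointly convex and weakly continuous.
\item $0\le\TN_\epsilon\le\TN_{\epsilon/q}\le\OT$ for every integer $q\ge1$.
\item $\TN_\epsilon(\alpha,\beta)=0$ if and only if $\alpha=\beta$. Moreover, $\TN_\epsilon(\alpha_n,\alpha)\to0$ if and only if $\alpha_n\to\alpha$ weakly.
\item For probability measures, $\OT-\TN_\epsilon\le\frac\epsilon2\log N$ if $\alpha$ is supported on $N$ points. For all probability measures and $\epsilon\le1$,
\[
\OT-\TN_\epsilon\le\epsilon\big(d\log(1/\epsilon)+C\big),\qquad C=C(\Omega,c).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
1. By \eqref{eq:dual}, $\TN_\epsilon$ is a supremum of linear functions over a symmetric set that does not depend on $(\alpha,\beta)$. By Lemma \ref{lem:trunc}, restricting to $\lambda_j\le A\le\lambda_j^{-1}$ changes the supremum by at most $m\epsilon4^{-j}$. The restricted potentials are bounded and equicontinuous, so the restricted supremum is weakly continuous. Let $j\to\infty$.

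2. The pair $(0,0)$ is admissible. Replacing $\epsilon$ by $\epsilon/q$ raises $M_{f,g}$ to the power $q$. Now use \eqref{eq:gamma}.

3. Item 2 gives $\TN_\epsilon(\alpha,\alpha)=0$. If $\TN_\epsilon(\alpha,\beta)=0$, the identity maximizes $\JJ$. Differentiating $\JJ(1+t\,k_z\otimes k_z)$ at $t=0$ gives $\ip{K_\epsilon(z,\cdot)^2,\alpha-\beta}=0$ for all $z$. Since $K_\epsilon^2=K_{\epsilon/2}$, this forces $\alpha=\beta$. The claim on sequences follows from continuity and weak compactness.

4. Let $(f,g)$ be bounded Lipschitz maximizers in \eqref{eq:kanto}. A kernel with values in $[0,1]$ and at most $N$ distinct rows has $\gamma\le\sqrt N$: take the $\xi_x$ among the basis vectors of $\R^N$. In the first case, we apply this on $\operatorname{supp}\alpha\times\Omega$ and insert $(f-\frac\epsilon2\log N,g)$ in \eqref{eq:def}.

In general, let $q=\lceil1/\epsilon\rceil$ and $M=e^{(f\oplus g-c)/(q\epsilon)}$. As $q\epsilon\in[1,2]$, the feature map of $K_{q\epsilon}$ is $\frac12$-H\"older, uniformly in $\epsilon$. So $M=\ip{\xi_x,\eta_y}$ with $\eta$ bounded and $\|\xi_x-\xi_{x'}\|\le C|x-x'|^{1/2}$. Choose a Borel map $p:\Omega\to\Omega$ with $N\le Cq^{2d}$ values and $|p(x)-x|\le q^{-2}$. The kernel $M'(x,y)=M(p(x),y)$ satisfies $\gamma(M-M')\le C/q$, and all its powers have $\gamma\le\sqrt N$. By the binomial formula and \eqref{eq:gamma},
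\[
\gamma(M_{f,g})=\gamma(M^q)\le\sqrt N\,(1+C/q)^q\le C'q^d.
\]
Hence $(f-\epsilon\log(C'q^d),g)$ is admissible.
\end{proof}

\subsection{A scaling algorithm}

Let $\alpha=\sum_ia_i\delta_{x_i}$ and $\beta=\sum_jb_j\delta_{y_j}$ be probability measures whose weights are all at least $w>0$. Start from $f=g=0$. At each step, compute the reduced singular value decomposition
\[
T=\big(\sqrt{a_i}\,M_{f,g}(x_i,y_j)\sqrt{b_j}\big)_{ij}=U\Sigma V^\top.
\]
Let $r$ and $r'$ be the diagonals of $U\Sigma U^\top$ and $V\Sigma V^\top$, and update both potentials at once:
\begin{equation}\label{eq:algo}
f_i\leftarrow f_i+\frac\epsilon2\log\frac{a_i}{r_i},\qquad g_j\leftarrow g_j+\frac\epsilon2\log\frac{b_j}{r'_j}.
\end{equation}
The vectors $r$ and $r'$ replace the row and column sums of Sinkhorn's algorithm. A related one-sided iteration, on the diagonal of a matrix square root, is used in \cite{denisov} for a factorization problem in differential privacy.

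\begin{theorem}\label{thm:algo}
Let $(f^t,g^t)$ be the iterates of \eqref{eq:algo}, and let $B=2\|c\|_\infty+\epsilon\log(1/w)$. For every $t\ge1$,
\[
0\le\TN_\epsilon(\alpha,\beta)-\ip{f^{t+1},\alpha}-\ip{g^{t+1},\beta}\le\frac{8B^2}{\epsilon t}.
\]
Optimal potentials in \eqref{eq:def} exist, and are unique on the supports up to additive constants. The cost $\TN_\epsilon$ is differentiable in the weights on the product of the open simplices, with these potentials as gradient.
\end{theorem}

Each iterate thus gives a certified lower bound on $\OT(\alpha,\beta)$. The rate has the same form as the one proved for Sinkhorn's algorithm in \cite{dvurechensky}, whose scheme we follow. The proof is in the appendix.

\subsection{Unbalanced versions}

We consider two marginal penalties. The first is $D(\mu|\alpha)=\rho\,\KL(\mu|\alpha)$ with $\rho>0$, where $\KL$ is built on the entropy function $p\log p-p+1$. The second is $D(\mu|\alpha)=\ip{\rho,\alpha-\mu}$ if $\mu\le\alpha$, and $+\infty$ otherwise, where $\rho$ is a positive continuous function. A constant $\rho$ gives the Total Variation model. Taking for $\rho$ the cost of reaching the boundary gives OT with boundary \cite{figalli}, for measures on a compact subset of the domain \cite[\S 5.2]{lacombe}.

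For measures of arbitrary masses, set
\[
\TN_{\epsilon,D}(\alpha,\beta)=\inf_{m(\mu)=m(\nu)}\TN_\epsilon(\mu,\nu)+D(\mu|\alpha)+D(\nu|\beta).
\]
The unregularized cost $\OT_D$ is given by the same formula with $\OT$ in place of $\TN_\epsilon$.

\begin{corollary}
The cost $\TN_{\epsilon,D}$ is non-negative, homogeneous and jointly convex. We have $\TN_{\epsilon,D}(\alpha_n,\alpha)\to0$ if and only if $\alpha_n\to\alpha$ weakly. For $\epsilon\le1$,
\[
0\le\OT_D(\alpha,\beta)-\TN_{\epsilon,D}(\alpha,\beta)\le\max(m(\alpha),m(\beta))\,\epsilon\big(d\log(1/\epsilon)+C\big).
\]
\end{corollary}

\begin{proof}
The objective is non-negative, homogeneous and convex in $(\mu,\nu,\alpha,\beta)$, and these properties pass to the infimum.

Suppose $\alpha_n\to\alpha$. Scale down the heavier of $\alpha_n$ and $\alpha$ to the mass of the other, and use the resulting pair as $(\mu,\nu)$. All three terms tend to $0$. Conversely, suppose that the three terms tend to $0$ along $(\mu_n,\nu_n)$. Then $\nu_n-\alpha\to0$ in total variation, so the masses are bounded, and $\mu_n-\alpha_n\to0$ in total variation as well. By Theorem \ref{thm:properties}, every cluster point of $(\mu_n)$ equals $\alpha$.

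For the last bound, it suffices to restrict the infimum to $m(\mu)\le\max(m(\alpha),m(\beta))$. This is automatic for the second penalty. For the first, Jensen's inequality gives $\frac{\mathrm d}{\mathrm dt}\KL(t\mu|\alpha)\ge m(\mu)\log\frac{t\,m(\mu)}{m(\alpha)}$, so scaling down a heavier pair decreases the objective.
\end{proof}

\section{The bias for the quadratic cost}\label{sec:bias}

From now on, $c(x,y)=|x-y|^2$. For $\Lambda\ge1$, $L\ge0$ and $s\in[0,1]$, let $\mathcal U(\Lambda,L,s)$ be the set of $u\in\mathcal C^2(\R^d)$ such that, for all $x,x'$,
\[
\Lambda^{-1}\le\nabla^2u(x)\le\Lambda,\qquad\|\nabla^2u(x)-\nabla^2u(x')\|\le L|x-x'|^s.
\]
With $u^*$ the Legendre transform, write $f_u=|\cdot|^2-2u$ and $g_u=|\cdot|^2-2u^*$. These are Kantorovich potentials between any $\alpha$ and $\nabla u_\#\alpha$. In this section, $C$ denotes constants that depend only on $d$ and $\Lambda$.

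\begin{theorem}\label{thm:bias}
Let $u\in\mathcal U(\Lambda,L,s)$. For every compactly supported probability measure $\alpha$ and every $\epsilon>0$, the measure $\beta=\nabla u_\#\alpha$ satisfies
\[
0\le W_2^2(\alpha,\beta)-\TN_\epsilon(\alpha,\beta)\le CL^2\epsilon^{1+s}.
\]
In particular, $\TN_\epsilon(\alpha,\beta)=W_2^2(\alpha,\beta)$ for every $\epsilon$ when $\nabla u$ is affine.
\end{theorem}

The proof rests on the next lemma. For a quadratic potential, the Gibbs kernel has Schur multiplier norm exactly $1$. A slowly varying perturbation of size $\delta$ raises this norm only by $O(\delta^2)$.

\begin{lemma}\label{lem:key}
Let $0\le\delta\le\Lambda$. Let $v\in\mathcal C^\infty(\R^d)$ have Hessian $G$ with $\Lambda^{-1}\le G\le\Lambda$ and $\|\partial^\nu G\|_\infty\le C\delta$ for $1\le|\nu|\le d$. Assume that the distributional Fourier transform of $v$ is supported in the unit ball. Then, on $\R^d\times\R^d$,
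\[
\gamma\big(e^{x\cdot y-v(x)-v^*(y)}\big)\le1+C\delta^2.
\]
\end{lemma}

We factorize the kernel through Gaussians of varying covariance, as in the construction of non-stationary kernels \cite{paciorek} and in the spirit of wave packet methods \cite{cordoba}. The new point is that the first-order error can be absorbed by a correction \emph{orthogonal} to these Gaussians.

\begin{proof}
Since $\nabla v$ is a homeomorphism, we may write $y=\nabla v(x_0)$ and $x=x_0+w$. Fix $x_0$. All the estimates below are uniform in $x_0$. Set
\[
G_0=G(x_0),\qquad\Delta(w)=G(x_0+w)-G_0,\qquad P(w)=\int_0^1(1-t)\,w^\top\Delta(tw)\,w\dd t.
\]
By Taylor's formula, the kernel equals $\exp(-\frac12w^\top G_0w-P(w))$. The functions $\Delta$ and $P$, and their derivatives up to order $d$, are bounded by $C\delta(1+|w|)^3$.

\emph{Step 1: Gaussian vectors.} For a positive definite matrix $S$, let $\phi_S(z)=\det(2S/\pi)^{1/4}e^{-z^\top Sz}$. This is a unit vector of $L^2(\R^d)$, and
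\[
\ip{\phi_S(\cdot-w),\phi_{G_0}}=\frac{(\det S\det G_0)^{1/4}}{\det(\frac{S+G_0}2)^{1/2}}\exp\big(-w^\top(S^{-1}+G_0^{-1})^{-1}w\big).
\]
At $S=G_0$, this equals $e^{-w^\top G_0w/2}$ and the prefactor is stationary. Therefore
\begin{equation}\label{eq:firstorder}
\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}\ip{\phi_{G_0+t\Delta(w)}(\cdot-w),\phi_{G_0}}=-\tfrac14\,w^\top\Delta(w)\,w\;e^{-w^\top G_0w/2}.
\end{equation}

\emph{Step 2: the correction.} Let
\[
h(w)=\tfrac14\,w^\top\Delta(w)\,w-P(w).
\]
Then $h(0)=0$ and $|h(w)|\le C\delta(1+|w|)^3$. Up to a polynomial, $h$ is a combination of $v(x_0+\cdot)$ and its derivatives with polynomial coefficients. So its Fourier transform is supported in the unit ball.

Fix an even function $\chi\in\mathcal C_c^\infty(\R^d)$ equal to $1$ near that ball. Let $\tilde h$ be the convolution of $h$ with the Schwartz function whose Fourier transform is $\chi(\omega)e^{\omega^\top G_0^{-1}\omega/2}$. These Schwartz functions form a bounded family for $\Lambda^{-1}\le G_0\le\Lambda$. Hence
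\[
|\tilde h(w)|\le C\delta(1+|w|)^3\qquad\text{and}\qquad\tilde h*\mathcal N(0,G_0^{-1})=h.
\]
Define $\zeta(z)=\phi_{G_0}(z)\tilde h(2z)$, so that $\|\zeta\|_{L^2}\le C\delta$. The product $\phi_{G_0}(z-w)\phi_{G_0}(z)$ is $e^{-w^\top G_0w/2}$ times the density of $\mathcal N(w/2,(4G_0)^{-1})$. It follows that
\begin{equation}\label{eq:correction}
\ip{\phi_{G_0}(\cdot-w),\zeta}=h(w)\,e^{-w^\top G_0w/2}.
\end{equation}
Taking $w=0$ shows that $\zeta\perp\phi_{G_0}$. Thus the vectors
\[
\xi_x=\phi_{G(x)}(\cdot-x),\qquad\eta_{x_0}=(\phi_{G_0}+\zeta)(\cdot-x_0)
\]
satisfy $\|\xi_x\|=1$ and $\|\eta_{x_0}\|^2\le1+C\delta^2$. They depend continuously on $x$ and $x_0$.

\emph{Step 3: the remainder.} For $t\in[0,1]$, let
\[
E_t(w)=e^{-w^\top G_0w/2-tP(w)}-\ip{\phi_{G_0+t\Delta(w)}(\cdot-w),\ \phi_{G_0}+t\zeta}.
\]
The kernel of the lemma equals $\ip{\xi_x,\eta_{x_0}}+E_1(x-x_0)$. We have $E_0=0$. By \eqref{eq:firstorder} and \eqref{eq:correction},
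\[
\partial_tE_t(w)\big|_{t=0}=\big(-P(w)+\tfrac14w^\top\Delta(w)w-h(w)\big)e^{-w^\top G_0w/2}=0.
\]

We now bound $\partial_w^\nu\partial_t^2E_t$ for $|\nu|\le d$, differentiating under the integral in $z$. Each resulting term contains at least two factors among $P$, $\Delta$, their derivatives, and $\tilde h(2z)$. As $\delta\le\Lambda$, each term is bounded by $C\delta^2$ times a polynomial in $|w|$ and $|z|$, times the original exponential factors. These factors are controlled by convexity in $t$, which gives
\[
\tfrac12w^\top G_0w+tP(w)\ge\frac{|w|^2}{2\Lambda},\qquad\Lambda^{-1}\le G_0+t\Delta(w)\le\Lambda.
\]
Using $|z-w|^2+|z|^2=\frac12|w|^2+2|z-w/2|^2$ and integrating in $z$, we obtain
\[
|\partial_w^\nu\partial_t^2E_t(w)|\le C\delta^2e^{-|w|^2/(4\Lambda)}.
\]
Taylor's formula in $t$ then gives $\|E_1\|_{H^d(\R^d)}\le C\delta^2$.

\emph{Step 4: conclusion.} In the Sobolev space $H^d(\R^d)$, evaluation at $x$ is represented by a vector $e_x$ whose norm depends only on $d$. So $E_1(x-x_0)=\ip{e_x,E_1(\cdot-x_0)}_{H^d}$. Both factors are bounded and weakly continuous, hence Borel. The remainder therefore has $\gamma\le C\delta^2$, and the lemma follows from \eqref{eq:gamma}.
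\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bias}]
The first inequality is part of Theorem \ref{thm:properties}. For the second, take $\sqrt{\epsilon/2}$ as the unit of length. This divides both costs by $\epsilon/2$ and reduces the problem to $\epsilon=2$. The bounds on the Hessian are unchanged, and now
\begin{equation}\label{eq:slow}
\|\nabla^2u(x)-\nabla^2u(x')\|\le\delta\,(1+|x-x'|),
\end{equation}
where $\delta=\min(L(\epsilon/2)^{s/2},\Lambda)$ is computed with the original $\epsilon$. We must show that the rescaled bias is at most $C\delta^2$.

Fix an even Schwartz probability density $\theta$ whose Fourier transform is supported in the unit ball, and let $v=u*\theta$. Then $\Lambda^{-1}\le\nabla^2v\le\Lambda$. Since $\int\partial^\nu\theta=0$ for $\nu\ne0$, \eqref{eq:slow} gives $\|\partial^\nu\nabla^2v\|_\infty\le C\delta$ for $1\le|\nu|\le d$. Since $\theta$ is even, it also gives
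\[
|\nabla v(x)-\nabla u(x)|=\Big|\int\big(\nabla u(x+z)-\nabla u(x)-\nabla^2u(x)z\big)\theta(z)\dd z\Big|\le C\delta.
\]
For $\epsilon=2$, we have $M_{f_v,g_v}=e^{x\cdot y-v(x)-v^*(y)}$. By Lemma \ref{lem:key}, the pair $(f_v-C\delta^2,g_v)$ is admissible. For $y=\nabla u(x)$, the strong convexity of $v$ yields
\[
c(x,y)-f_v(x)-g_v(y)=2\big(v(x)+v^*(y)-x\cdot y\big)\le\Lambda|y-\nabla v(x)|^2\le C\delta^2.
\]
Integrating against $\alpha$ and using \eqref{eq:dual} concludes the proof.
\end{proof}

The case $\delta=0$ also shows that $\TN_\epsilon$ refines Gelbrich's inequality \cite{gelbrich} at every level of regularization.

\begin{corollary}
Let $\alpha,\beta$ be probability measures with means $\bar x,\bar y$ and covariances $P,Q$. For every $\epsilon>0$,
\[
|\bar x-\bar y|^2+\tr\big(P+Q-2(P^{1/2}QP^{1/2})^{1/2}\big)\le\TN_\epsilon\le\TN_{\epsilon/2}\le\TN_{\epsilon/4}\le\cdots,
\]
and the sequence converges to $W_2^2(\alpha,\beta)$.
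\end{corollary}

\begin{proof}
By Lemma \ref{lem:key} with $\delta=0$, the pair $(f_u,g_u)$ is admissible whenever $\nabla u(x)=\bar y+S(x-\bar x)$ with $S\succ0$. Its value is $|\bar x-\bar y|^2+\tr(P+Q-SP-S^{-1}Q)$. Optimize over $S$ using \eqref{eq:alberti}, and apply Theorem \ref{thm:properties}.
\end{proof}

\begin{remark}
Lemma \ref{lem:key} is global. One can define $\TN_\epsilon$ for measures with finite second moments through admissible pairs of at most quadratic growth. Theorem \ref{thm:bias} then holds with the same proof. In particular, $\TN_\epsilon=W_2^2$ between non-degenerate Gaussian measures, for every $\epsilon$.
\end{remark}

\section{Application to the estimation of Wasserstein distances}\label{sec:stat}

\subsection{Sample complexity at fixed regularization}

Although it is exact on affine maps, $\TN_\epsilon$ keeps the parametric rate of the entropic models.

\begin{theorem}\label{thm:parametric}
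Let $\alpha,\beta$ be probability measures on a ball of radius $R$ in $\R^d$, and let $n'\ge n$. Then
\[
\E\big|\TN_\epsilon(\hat\alpha_n,\hat\beta_{n'})-\TN_\epsilon(\alpha,\beta)\big|\le C_d\,\epsilon\Big(1+\frac{R^2}\epsilon\Big)^{(d+3)/2}n^{-1/2}.
\]
\end{theorem}

The proof, given in the appendix, is a chaining argument along the truncations of Lemma \ref{lem:trunc}.

\subsection{Estimating the unregularized cost}

The constant in Theorem \ref{thm:parametric} is large when $R^2\gg\epsilon$. However, $\TN_\epsilon$ is subadditive, so we only need the theorem on cells of diameter about $\sqrt\epsilon$.

\begin{theorem}\label{thm:rate}
Let $d\ge5$ and $u\in\mathcal U(\Lambda,L,s)$. Let $\alpha$ and $\beta=\nabla u_\#\alpha$ be probability measures on $[0,1]^d$. For all $n\ge1$ and $0<\epsilon\le1$,
\[
\E\big|\TN_\epsilon(\hat\alpha_n,\hat\beta_n)-W_2^2(\alpha,\beta)\big|\le C\big(L^2\epsilon^{1+s}+\epsilon^{1-d/4}n^{-1/2}\big),
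\]
where $C=C(d,\Lambda)$. The choice $\epsilon=n^{-2/(d+4s)}$ gives the rate $n^{-2(1+s)/(d+4s)}$. If $\nabla u$ is affine, the choice $\epsilon=1$ gives the rate $n^{-1/2}$.
\end{theorem}

\begin{proof}
Let $Z=\TN_\epsilon(\hat\alpha_n,\hat\beta_n)-W_2^2(\alpha,\beta)$. We bound the two terms of $\E|Z|=\E Z+2\E Z_-$.

\emph{The negative part.} The proof of Theorem \ref{thm:bias} provides a deterministic admissible pair $(f,g)$ whose value at $(\alpha,\beta)$ is at least $W_2^2(\alpha,\beta)-CL^2\epsilon^{1+s}$. In the original units, $\|\nabla v-\nabla u\|_\infty\le C$, and $\nabla v$, $\nabla v^*$ are $\Lambda$-Lipschitz. As $\nabla u$ maps some point of the cube into the cube, $f$ and $g$ are $C$-Lipschitz there. Using this pair for the empirical measures gives
\[
\E Z_-\le CL^2\epsilon^{1+s}+Cn^{-1/2}.
\]

\emph{Removing the linear part.} For $\mu,\nu$ of equal mass, define
\[
F(\mu,\nu)=\TN_\epsilon(\mu,\nabla u_\#\nu)-\ip{f_u,\mu}-\ip{g_u\circ\nabla u,\nu}.
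\]
This function is homogeneous and subadditive. We have $\TN_\epsilon\le\OT$ and
\[
c(x,\nabla u(x'))-f_u(x)-g_u(\nabla u(x'))\le\Lambda|x-x'|^2,
\]
so $F\le\Lambda\,\OT$. Write $\hat\beta_n=\nabla u_\#\hat\alpha'_n$, where $\hat\alpha'_n$ is an independent empirical measure of $\alpha$. Then $\E Z=\E F(\hat\alpha_n,\hat\alpha'_n)$.

\emph{Localization.} Let $\mathcal D_j$ be the partition of $[0,1]^d$ into dyadic cubes of side $2^{-j}$. Let $J\ge0$ be minimal with $4^{-J}\le\epsilon$. For $I\in\mathcal D_J$, denote by $\alpha_I,\hat\alpha_I,\hat\alpha'_I$ the normalized restrictions to $I$, and put $\omega_I=\min(\hat\alpha_n(I),\hat\alpha'_n(I))$. Omitting the cubes with $\omega_I=0$, we have
\[
\hat\alpha_n=\sum_I\omega_I\hat\alpha_I+\mu,\qquad\hat\alpha'_n=\sum_I\omega_I\hat\alpha'_I+\nu
\]
for non-negative measures $\mu,\nu$ of equal mass. By subadditivity,
\begin{equation}\label{eq:split}
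F(\hat\alpha_n,\hat\alpha'_n)\le\sum_I\omega_IF(\hat\alpha_I,\hat\alpha'_I)+\Lambda\,\OT(\mu,\nu).
\end{equation}

Condition on the numbers of sample points in each cube. Then $\hat\alpha_I$ and $\hat\alpha'_I$ are independent empirical measures of $\alpha_I$, each built on at least $n\omega_I$ points. After two separate translations, $I$ and $\nabla u(I)$ lie in a common ball of radius $\Lambda\sqrt{d\epsilon}$. These translations change $c$ by a term $a(x)+b(y)$. So they change $\TN_\epsilon$ by linear terms, whose empirical values are unbiased. By Theorem \ref{thm:parametric}, the conditional expectation of $F(\hat\alpha_I,\hat\alpha'_I)$ is at most
\[
F(\alpha_I,\alpha_I)+C\epsilon(n\omega_I)^{-1/2}\le C\epsilon(n\omega_I)^{-1/2}.
\]
Since $\sum_I\sqrt{\omega_I}\le2^{Jd/2}\le C\epsilon^{-d/4}$, the sum in \eqref{eq:split} has expectation at most $C\epsilon^{1-d/4}n^{-1/2}$.

\emph{The remaining mass.} We use the standard dyadic matching, as in \cite{weed}. On every cube of $\mathcal D_j$ with $j\le J$, the measures $\mu-\nu$ and $\hat\alpha_n-\hat\alpha'_n$ take the same value. Match as much mass as possible within the cubes of $\mathcal D_J$, then within those of $\mathcal D_{J-1}$, and so on. Nothing is matched at level $J$. The mass left after level $j$ is
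\[
e_j=\frac12\sum_{I\in\mathcal D_j}|\hat\alpha_n(I)-\hat\alpha'_n(I)|,\qquad\text{and}\qquad\E e_j\le\sum_{I\in\mathcal D_j}\sqrt{\alpha(I)/n}\le2^{jd/2}n^{-1/2}.
\]
Mass matched at level $j-1$ costs at most $d\,4^{1-j}$ per unit. As $d\ge5$,
\[
\E\,\OT(\mu,\nu)\le4d\sum_{j=1}^J2^{j(d/2-2)}n^{-1/2}\le C\epsilon^{1-d/4}n^{-1/2}.\qedhere
\]
\end{proof}

\begin{remark}[Comparison with other estimators]
For every $s>0$, the rate of Theorem \ref{thm:rate} is polynomially faster than the rate $n^{-2/d}$ of the unregularized plug-in estimator \cite[Thm.~2]{chizat}. The pairs of Proposition \ref{prop:sinkhorn} belong to the class as soon as $\Lambda\ge2$. In the worst case over this class, $\TN_\epsilon$ is thus polynomially more accurate than the Sinkhorn divergence, for any deterministic choice of the latter's parameter.

Under Fisher information bounds, \cite{chizat} obtains $n^{-2/(d'+4)}$ for the Sinkhorn divergence, with $d'=2\lfloor d/2\rfloor$. Richardson extrapolation improves this to $n^{-4/(d'+8)}$, assuming a fourth-order expansion of the bias. Quadratic regularization reaches $n^{-2/(d+4)}$ \cite{gonzalez}. Estimators built explicitly on smoothness classes \cite{hutter,manole,vacher} can be faster than ours under additional assumptions on the densities, and we do not claim minimax optimality.
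\end{remark}

\section{Discussion}

The normalization \eqref{eq:coefficient} makes entropic transport homogeneous by selecting one coefficient of the Gibbs operator. Taking its trace norm instead gives a model that is also jointly convex and needs no debiasing. Its accuracy depends on the optimal map rather than on the measures. It is not a reparametrization of HUROT: by Proposition \ref{prop:below}, joint convexity forces it to the other side of $\OT$.

These gains have a price. Each iteration needs a singular value decomposition instead of two matrix-vector products, and we have not studied numerical performance. The model does not directly provide a coupling either. At a fixed point of \eqref{eq:algo}, the entrywise product of $UV^\top$ and $T$ has the right marginals, but it may have negative entries. We make no claim about a triangle inequality.

Three questions seem natural. The first is whether this signed plan yields a good estimator of the Brenier map. The second is how to extend \eqref{eq:algo} to general marginal penalties and to Fr\'echet means, which are convex problems in this model. The third is how the constant of Theorem \ref{thm:bias} depends on the dimension.

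\begin{thebibliography}{99}
\small
\bibitem{alberti} P.~M. Alberti. A note on the transition probability over $C^*$-algebras. \emph{Lett. Math. Phys.}, 7, 1983.
\bibitem{bach} F.~Bach. Information theory with kernel methods. \emph{IEEE Trans. Inform. Theory}, 69, 2023.
\bibitem{bhatia} R.~Bhatia, T.~Jain, and Y.~Lim. On the Bures--Wasserstein distance between positive definite matrices. \emph{Expo. Math.}, 37, 2019.
\bibitem{castellanos} A.~Castellanos, A.~Korba, P.~Mozharovskyi, and H.~Janati. Kernel trace distance: quantum statistical metric between measures through RKHS density operators. arXiv:2507.06055, 2025.
\bibitem{chizat} L.~Chizat, P.~Roussillon, F.~L\'eger, F.-X. Vialard, and G.~Peyr\'e. Faster Wasserstein distance estimation with the Sinkhorn divergence. \emph{NeurIPS}, 2020.
\bibitem{cordoba} A.~C\'ordoba and C.~Fefferman. Wave packets and Fourier integral operators. \emph{Comm. Partial Differential Equations}, 3, 1978.
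\bibitem{cuturi} M.~Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. \emph{NeurIPS}, 2013.
\bibitem{denisov} S.~Denisov, H.~B. McMahan, K.~Rush, A.~Smith, and A.~Thakurta. Improved differential privacy for SGD via optimal private linear operators on adaptive streams. \emph{NeurIPS}, 2022.
\bibitem{dvurechensky} P.~Dvurechensky, A.~Gasnikov, and A.~Kroshnin. Computational optimal transport: complexity by accelerated gradient descent is better than by Sinkhorn's algorithm. \emph{ICML}, 2018.
\bibitem{feydy} J.~Feydy, T.~S\'ejourn\'e, F.-X. Vialard, S.~Amari, A.~Trouv\'e, and G.~Peyr\'e. Interpolating between optimal transport and MMD using Sinkhorn divergences. \emph{AISTATS}, 2019.
\bibitem{figalli} A.~Figalli and N.~Gigli. A new transportation distance between non-negative measures, with applications to gradients flows with Dirichlet boundary conditions. \emph{J. Math. Pures Appl.}, 94, 2010.
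\bibitem{gelbrich} M.~Gelbrich. On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. \emph{Math. Nachr.}, 147, 1990.
\bibitem{genevay} A.~Genevay, L.~Chizat, F.~Bach, M.~Cuturi, and G.~Peyr\'e. Sample complexity of Sinkhorn divergences. \emph{AISTATS}, 2019.
\bibitem{gonzalez} A.~Gonz\'alez-Sanz, M.~Nutz, and A.~J. Stromme. Finite-sample bounds for regularized optimal transport. arXiv:2606.25947, 2026.
\bibitem{hutter} J.-C. H\"utter and P.~Rigollet. Minimax estimation of smooth optimal transport maps. \emph{Ann. Statist.}, 49, 2021.
\bibitem{lacombe} T.~Lacombe. An homogeneous unbalanced regularized optimal transport model with applications to optimal transport with boundary. arXiv:2201.02082, 2022.
\bibitem{lavenant} H.~Lavenant, J.~Luckhardt, G.~Mordant, B.~Schmitzer, and L.~Tamanini. The Riemannian geometry of Sinkhorn divergences. arXiv:2405.04987, 2024.
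\bibitem{manole} T.~Manole, S.~Balakrishnan, J.~Niles-Weed, and L.~Wasserman. Plugin estimation of smooth optimal transport maps. \emph{Ann. Statist.}, 52, 2024.
\bibitem{paciorek} C.~J. Paciorek and M.~J. Schervish. Spatial modelling using a new class of nonstationary covariance functions. \emph{Environmetrics}, 17, 2006.
\bibitem{pisier} G.~Pisier. \emph{Similarity Problems and Completely Bounded Maps}. Lecture Notes in Math. 1618, Springer, 2nd edition, 2001.
\bibitem{savare} G.~Savar\'e and G.~E. Sodini. A simple relaxation approach to duality for optimal transport problems in completely regular spaces. \emph{J. Convex Anal.}, 29, 2022.
\bibitem{sejourne} T.~S\'ejourn\'e, J.~Feydy, F.-X. Vialard, A.~Trouv\'e, and G.~Peyr\'e. Sinkhorn divergences for unbalanced optimal transport. arXiv:1910.12958, 2019.
\bibitem{vacher} A.~Vacher, B.~Muzellec, A.~Rudi, F.~Bach, and F.-X. Vialard. A dimension-free computational upper-bound for smooth optimal transport estimation. \emph{COLT}, 2021.
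\bibitem{weed} J.~Weed and F.~Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. \emph{Bernoulli}, 25, 2019.
\bibitem{zhang} Z.~Zhang, M.~Wang, and A.~Nehorai. Optimal transport in reproducing kernel Hilbert spaces: theory and applications. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 42, 2020.
\end{thebibliography}

\appendix
\section{Delayed proofs}

\begin{proof}[Proof of Theorem \ref{thm:algo}]
Optimizing \eqref{eq:def} over an additive constant shows that $\TN_\epsilon=\sup\Psi$, where
\[
\Psi(f,g)=\ip{f,\alpha}+\ip{g,\beta}-\epsilon\log\|T\|_1.
\]
This function is unchanged when constants are added to $f$ or to $g$.

\emph{Concavity.} For real diagonal matrices $F,G$ and $z\in\mathbb C$, let $T_z=e^{zF}Te^{zG}$. The function $\log\|T_z\|_1$ is subharmonic and depends only on $\operatorname{Re}z$, so it is convex on $\R$. Hence $\Psi$ is concave.

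Let $W=UV^\top$. For every matrix $T'$ we have $\|T'\|_1\ge|\tr(W^\top T')|$, with equality at $T'=T$. Differentiating this minorant shows that $(a-\bar r,b-\bar r')$ is a supergradient of $\Psi$. Here $\bar r=r/\|T\|_1$ and $\bar r'=r'/\|T\|_1$ are probability vectors.

\emph{Ascent.} After one update, the Gibbs kernel has entries $T_{ij}/\sqrt{r_ir'_j}$. These are the cosines of the angles between the rows of $U\Sigma^{1/2}$ and those of $V\Sigma^{1/2}$. So the new pair is admissible on the supports, and the new matrix has trace norm at most $1$. Write $\Psi_t=\Psi(f^t,g^t)$, and let $\sigma_t=|a-\bar r|_1+|b-\bar r'|_1$ at step $t$. By \eqref{eq:algo} and Pinsker's inequality,
\begin{equation}\label{eq:ascent}
\Psi_{t+1}\ge\ip{f^{t+1},\alpha}+\ip{g^{t+1},\beta}=\Psi_t+\frac\epsilon2\big(\KL(a|\bar r)+\KL(b|\bar r')\big)\ge\Psi_t+\frac\epsilon8\sigma_t^2.
\end{equation}

\emph{Boundedness.} Let $\kappa=e^{-\|c\|_\infty/\epsilon}$. Adding constants to $f$ and $g$ changes the next iterate only by constants. We may thus assume that $p_i=a_ie^{2f_i/\epsilon}$ and $q_j=b_je^{2g_j/\epsilon}$ are probability vectors. Then $T_{ij}=\sqrt{p_iq_j}\,K_\epsilon(x_i,y_j)$, so $\kappa^2p_i\le(TT^\top)_{ii}\le p_i$ and $TT^\top\le1$. Since $r$ is the diagonal of $(TT^\top)^{1/2}$,
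\[
\kappa^2p_i\le(TT^\top)_{ii}\le r_i\le\sqrt{(TT^\top)_{ii}}\le\sqrt{p_i}.
\]
The updated value $p_ia_i/r_i$ therefore lies in $[a_i\sqrt{p_i},\,a_i\kappa^{-2}]$. After normalization, it is at least $\kappa^2a_i\sqrt{p_i}$. Starting from $p=a$, induction gives $\kappa^4a_i^2\le p_i\le1$ at every step. So $f^t$ has oscillation at most $\frac\epsilon2\log(\kappa^{-4}w^{-2})=B$, and the same holds for $g^t$.

\emph{Rate.} By \eqref{eq:ascent}, $\sigma_t\to0$. By the supergradient inequality, any cluster point of the iterates modulo constants maximizes $\Psi$. Its two components have oscillation at most $B$. Comparing with this maximizer shows that $e_t=\TN_\epsilon-\Psi_t$ satisfies $e_t\le B\sigma_t$. Then \eqref{eq:ascent} gives $e_{t+1}\le e_t-\epsilon e_t^2/(8B^2)$, whence $e_t\le8B^2/(\epsilon t)$. The value of $(f^{t+1},g^{t+1})$ lies between $\Psi_t$ and $\Psi_{t+1}$, which proves the stated bound.

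\emph{Uniqueness.} Take two maximizers of $\Psi$. Let $T$ be the matrix at their midpoint, and let the diagonal matrices $F,G$ hold their differences divided by $\epsilon$. Then $\log\|T_z\|_1$ is affine in $\operatorname{Re}z$ near $0$. After adding a constant to $F$, it is constant.

The entire function $\tr(W^\top T_z)$ now has a local maximum of its modulus at $0$, so it is constant too. Thus $\tr(W^\top T_z)=\|T_z\|_1$ near $0$. As $W$ is a contraction, this forces $W^\top T_z=|T_z|$, where $|T_z|=(T_z^*T_z)^{1/2}$. For imaginary $z$ we have $|T_z|=e^{-zG}|T|e^{zG}$. By analyticity, $W^\top T_z=e^{-zG}|T|e^{zG}$ for all $z$.

For small real $z$ this matrix is symmetric, so $G$ commutes with $|T|$, and hence with $T^\top T$. All entries of $T^\top T$ are positive, so $G$ is scalar. By symmetry, so is $F$.

\emph{Differentiability.} Use the variables $f_i+\frac\epsilon2\log a_i$ and $g_j+\frac\epsilon2\log b_j$, in which $T$ does not depend on the weights. Then $\TN_\epsilon$ is the sum of smooth entropy terms and of the Legendre transform of the convex function $\epsilon\log\|T\|_1$. Uniqueness of the maximizer modulo constants gives differentiability along the simplices. Finally, by \eqref{eq:ascent}, one update turns a maximizer into an admissible maximizer whose value is $\TN_\epsilon$. Such a pair is a subgradient of $\TN_\epsilon$, so it is the gradient.
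\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:parametric}]
Take for $\Omega$ the ball of radius $R$ centered at $0$. Constants depend only on $d$. Put
\[
\ell=1+R^2/\epsilon,\qquad\sigma=(\ell^{d+1}/n)^{1/2}.
\]
We must prove the bound $C\epsilon\ell\sigma$. Since $0\le\TN_\epsilon\le4R^2$, we may assume $\sigma\le1$. Let $J\ge0$ be minimal with $2^{-J}\le\sigma$.

\emph{Step 1: nets.} We claim that $\{f_A:\lambda_j\le A\le\lambda_j^{-1}\}$ has an $\epsilon4^{-j}$-net $\mathcal N_j$ for the uniform norm, with
\begin{equation}\label{eq:net}
\log|\mathcal N_j|\le C(\ell+j)^{d+1}.
\end{equation}
Use the feature map $k_x=e^{-|x|^2/\epsilon}\big(\sqrt{(2/\epsilon)^{|\nu|}/\nu!}\;x^\nu\big)_{\nu\in\mathbb N^d}$, and let $\Pi$ project on the indices with $|\nu|\le N$. Then $\|k_x-\Pi k_x\|^2$ is the probability that a Poisson variable of mean $2|x|^2/\epsilon$ exceeds $N$. This is at most $2^{-N}e^{2\ell}$. Since $\log(1/\lambda_j)\le C(\ell+j)$, some $N\le C(\ell+j)$ ensures that
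\[
|\ip{k_x,Ak_x}-\ip{\Pi k_x,A\Pi k_x}|\le4^{-j}\lambda_j/3
\]
for all these operators $A$ and all $x\in\Omega$.

The functions $\ip{\Pi k_x,A\Pi k_x}$ are bounded by $\lambda_j^{-1}$. Each is $e^{-2|x|^2/\epsilon}$ times a polynomial of degree at most $2N$, so they lie in a space of dimension at most $(2N+1)^d$. By the volume bound, they can be split into $\exp(C(\ell+j)^{d+1})$ classes of diameter at most $4^{-j}\lambda_j/3$. Within a class, $\ip{k_x,Ak_x}$ varies by at most $4^{-j}\lambda_j$ and is at least $\lambda_j$. So $f_A$ varies by at most $\epsilon4^{-j}$, which proves the claim.

\emph{Step 2: increments.} Let $\mu,\mu'$ be any probability measures. Take a normalized $A$ that is optimal for $\TN_\epsilon(\mu,\mu')$ up to $\epsilon4^{-J}$. Write $f_j=f_{A_j}$ and $g_j=g_{A_j}$. By Lemma \ref{lem:trunc},
\begin{equation}\label{eq:nearopt}
\TN_\epsilon(\mu,\mu')\le\ip{f_J,\mu}+\ip{g_J,\mu'}+2\epsilon4^{-J}.
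\end{equation}
For $j\le J$, the functions $f_j-f_A+\frac\epsilon24^{-j}$ and $g_j-g_A+\frac\epsilon24^{-j}$ are non-negative. By near-optimality of $A$, their integrals against $\mu$ and $\mu'$ sum to at most $2\epsilon4^{-j}$. Hence $\|f_j-f_A\|_{L^1(\mu)}\le3\epsilon4^{-j}$. Together with Lemma \ref{lem:trunc}, this gives, for $1\le j\le J$,
\begin{equation}\label{eq:increments}
\|f_0\|_\infty\le2\epsilon\ell,\qquad\|f_j-f_{j-1}\|_\infty\le\epsilon,\qquad\|f_j-f_{j-1}\|_{L^2(\mu)}\le4\epsilon2^{-j}.
\end{equation}
The same bounds hold for the $g_j$, with $\mu'$ in place of $\mu$.

\emph{Step 3: the negative part.} Let $Z=\TN_\epsilon(\hat\alpha_n,\hat\beta_{n'})-\TN_\epsilon(\alpha,\beta)$. Apply Step 2 to $(\alpha,\beta)$. The pair $(f_J,g_J)$ is deterministic and admissible. By \eqref{eq:increments}, its $L^2$ norms are at most $C\epsilon\ell$. So \eqref{eq:nearopt} gives
\[
\E Z_-\le2\epsilon4^{-J}+C\epsilon\ell n^{-1/2}\le C\epsilon\ell\sigma.
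\]

\emph{Step 4: the mean.} Let $\mathcal G$ be a finite class of functions, and let $\theta>0$ satisfy $\theta\|h\|_\infty\le\frac12$ for all $h\in\mathcal G$. The inequality $e^{t-t^2}\le1+t$, valid for $|t|\le\frac12$, gives $\E\exp\big(n\theta\ip{h,\hat\alpha_n-\alpha}-n\theta^2\ip{h^2,\hat\alpha_n}\big)\le1$. Summing over $\mathcal G$ and using Jensen's inequality, we obtain
\begin{equation}\label{eq:maximal}
\E\max_{h\in\mathcal G}\big(\ip{h,\hat\alpha_n-\alpha}-\theta\ip{h^2,\hat\alpha_n}\big)\le\frac{\log|\mathcal G|}{n\theta}.
\end{equation}

Now apply Step 2 to $(\hat\alpha_n,\hat\beta_{n'})$. By \eqref{eq:nearopt} and admissibility,
\[
Z\le\ip{f_J,\hat\alpha_n-\alpha}+\ip{g_J,\hat\beta_{n'}-\beta}+2\epsilon4^{-J}.
\]
Let $\tilde f_j$ be a point of $\mathcal N_j$ nearest to $f_j$. Up to a uniform error $\epsilon4^{-J}$, we have $f_J=\tilde f_0+\sum_{j=1}^Jh_j$, where $h_j=\tilde f_j-\tilde f_{j-1}$. By \eqref{eq:increments}, $h_j$ lies in the deterministic class of elements of $\mathcal N_j-\mathcal N_{j-1}$ that are bounded by $3\epsilon$. It also satisfies $\ip{h_j^2,\hat\alpha_n}\le C\epsilon^24^{-j}$.

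Apply \eqref{eq:maximal} with $\theta=2^j\sigma/(12\epsilon)$, which is allowed because $2^J\sigma\le2$. With \eqref{eq:net}, this yields
\[
\E\ip{h_j,\hat\alpha_n-\alpha}\le C\epsilon\sigma\,2^{-j}(1+j)^{d+1}.
\]
Applying \eqref{eq:maximal} to $\mathcal N_0$ with $\theta=\sigma/(4\epsilon\ell)$ gives $\E\ip{\tilde f_0,\hat\alpha_n-\alpha}\le C\epsilon\ell\sigma$. Since $n'\ge n$, the same bounds hold for $g_J$. Summing over $j$ gives $\E Z\le C\epsilon\ell\sigma$. The theorem follows from $\E|Z|=\E Z+2\E Z_-$.
\end{proof}

\end{document}
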